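# Fitting anomalies, trend and seasonality jointly: NP-hardness and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective and point anomalies around a known baseline can be fitted exactly by dynamic programming. When the baseline is an unknown polynomial trend plus an unknown seasonal pattern, the components are usually estimated in turn. We ask whether the penalised cost can be minimised over all of them at once. We show that this is NP-hard, even if the data take only seven values, and also if there are only two seasonal cycles. An arbitrarily small slack in the penalty removes the obstacle. For every fixed $\delta>0$ and fixed trend degree, a deterministic polynomial-time algorithm returns a fit whose cost at penalty $\lambda$ is at most the optimal cost at penalty $(1+\delta)\lambda$. No assumption on the data or the period is needed. Unless $\mathsf P=\mathsf{NP}$, the slack cannot be reduced to $n^{-c}$ for any $c>0$.

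## 1 Introduction

Penalised least squares is a standard tool for segmenting time series, largely because dynamic programming finds its global minimum (Jackson et al., 2005). The CAPA algorithm of Fisch et al. (2022) does this for collective and point anomalies around a given baseline. Zhang, Pein and Eckley (2025) consider the richer model
$$Y=A+T+S+\varepsilon, \tag{1}$$
with anomalies $A$, a polynomial trend $T$ and an arbitrary seasonal component $S$ of period $P$. Their method, STAD, estimates $T$ and $S$ robustly and then applies CAPA to the remainder. It is consistent when the anomalies are detectable, well separated and not too long.

STAD uses the CAPA cost to choose among a few sampled trends. It is therefore natural to ask whether this cost can be minimised over all trends, seasonal patterns and anomalies together. The main obstacle is the seasonality. It ties together observations from different cycles, and it can have of order $n$ parameters, so a grid search takes exponential time.

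The same obstacle is familiar in changepoint models with shared effects. There it has been handled by genetic algorithms (Lu et al., 2010) or by alternating between the components (Bertin et al., 2017; Quarello et al., 2020), without a guarantee on the cost reached. Grantham (2026) gives an exact pruned recursion for a broad class of changepoint models with persistent parameters, including seasonal ones.

For general design matrices, sparse and jump-sparse regression are NP-hard (Natarajan, 1995; Storath et al., 2014), and sparse regression stays hard when the sparsity is relaxed (Foster et al., 2015). Those reductions encode the instance in the design matrix, whereas in (1) the design is fixed by $n$, $P$ and the degree. General positive results inflate the sparsity by a factor that grows with a restricted condition number (Axiotis and Sviridenko, 2021). That number can be infinite in (1), since an anomaly repeated in every cycle is itself seasonal. We know of no earlier hardness result for the joint problem, and of no polynomial-time guarantee on its cost when the period is unrestricted.

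This article provides both. Our approximation relaxes only the penalty and leaves the residual sum of squares untouched. The closest precedent for such a guarantee is graph-cut minimisation of the Potts functional, which loses a factor of two in the penalty (Boykov et al., 2001; Fan and Guan, 2018). Here the factor is $1+\delta$.

Section 2 describes the algorithm and Section 3 states the results. Section 4 discusses their limits. All proofs are in Appendix B.

## 2 Methodology

The algorithm has four steps.

**Step 1: Trend candidates.** Run through a polynomial number of trends, with coefficients in a grid built from the data.

**Step 2: Pilot seasonality.** On each interval of phases, subtract one reference cycle from the others and segment the differences. This yields a pilot seasonal pattern.

**Step 3: Correction.** Add to the pilot every step function with a bounded number of jumps and suitably discretised levels.

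**Step 4: Anomaly detection.** Score the resulting patterns by CAPA and combine the intervals of phases by dynamic programming.

Segmenting pairwise differences is an established device in climate homogenisation (Caussinus and Mestre, 2004). Seasonal differencing and selection by the CAPA cost both appear in STAD. Step 3 rests on Maurey's sampling argument (Pisier, 1981), used in a similar way for clustering by Inaba et al. (1994). Step 4 follows the principle of cutting a solution into independent parts at small cost (Baker, 1994). Appendix A gives pseudocode.

### 2.1 Model

Fix a degree $Q\ge0$ and a rational $\kappa\in[3/4,1]$. The input consists of $Y\in\mathbb Q^n$, a period $1\le P\le n$ and a rational penalty $\lambda>0$.

The *phase* $p(i)\in\{1,\dots,P\}$ of an index $i$ is its residue modulo $P$. Trends and seasonal components have entries
$$t_i=\sum_{q=0}^Q\beta_q i^q,\qquad s_i=\vartheta_{p(i)} .$$
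We do not centre $S$, since a constant can always be moved into $T$.

A *configuration* $\mathcal A$ is a set of disjoint non-empty integer intervals $(b,e]\subseteq(0,n]$, called anomalies. Those of length one are point anomalies and the others are collective. Put
$$w(\mathcal A)=\#\{\text{collective anomalies}\}+\kappa\,\#\{\text{point anomalies}\},$$
and let $\mathcal V(\mathcal A)$ be the span of the indicator vectors of the anomalies. A *fit* is a tuple $(T,S,A,\mathcal A)$ with $A\in\mathcal V(\mathcal A)$. Its cost is
$$C_\lambda=\|Y-T-S-A\|^2+\lambda\,w(\mathcal A), \tag{2}$$
and $\operatorname{OPT}(\lambda)$ is the minimum over all fits. The default penalties of Zhang et al. (2025) correspond to $\lambda=4\hat\sigma_0^2\log n$ and $\kappa=3/4$. Their cost without a separate point penalty corresponds to $\kappa=1$.

For a vector $Z$ of any length, write
$$\operatorname{CAPA}(Z)=\min_{\mathcal A,\ A\in\mathcal V(\mathcal A)}\|Z-A\|^2+\lambda w(\mathcal A).$$
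Dynamic programming computes this in quadratic time.

**Definition 1.** A fit is *$\delta$-optimal* if $C_\lambda\le\operatorname{OPT}((1+\delta)\lambda)$.

This implies $C_\lambda\le(1+\delta)\operatorname{OPT}(\lambda)$, but it is much stronger. The residual sum of squares is typically of order $n$. A factor $1+\delta$ on the whole cost could therefore pay for of order $\delta n/\log n$ false anomalies.

### 2.2 Trend candidates

Let $0<\delta\le1$. Rescaling $Y$ by a power of two, and $\lambda$ by its square, we may assume $1\le\lambda<4$. Set
$$L=\lceil10^5/\delta\rceil,\qquad M=\big(34L(Q+1)n^Q\big)^{Q+2},\qquad h=\frac1{L(Q+1)n^{Q+1}}.$$
Call a linear functional *short* if it has the form $X\mapsto\langle c,X\rangle/D$, where $D\in\{1,\dots,M\}$, $c\in\mathbb Z^n$, $\|c\|_1\le M$, and $c$ has at most $34L(Q+2)$ non-zero entries. Define
$$\mathcal G=\{\phi(Y)+jh:\ \phi\text{ short},\ j\in\mathbb Z,\ |jh|\le4Mn\}.$$
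We carry out the remaining steps for every trend $\tilde T$ with all coefficients in $\mathcal G$, writing $Z=Y-\tilde T$.

### 2.3 Seasonal candidates

Write $n=mP+r$ with $0\le r<P$. The *basic blocks* are $\{1,\dots,r\}$, if non-empty, and $\{r+1,\dots,P\}$. A *block* is a non-empty interval $B$ inside a basic block. The indices with phase in $B$ form $m_B\in\{m,m+1\}$ *rows* $B+(j-1)P$.

For $X\in\mathbb R^n$, let $X_j\in\mathbb R^B$ be its restriction to row $j$. For $g\in\mathbb R^B$, let $J(g)$ be its number of jumps.

For each block $B$ and each reference row $k$, compute by dynamic programming
$$g_j\in\operatorname*{argmin}_{g\in\mathbb R^B}\ \|Z_j-Z_k-g\|^2+720\,J(g),\qquad j=1,\dots,m_B. \tag{3}$$
The pilot pattern is
$$\vartheta^{(k)}=\frac1{m_B}\sum_{j}(Z_j-g_j). \tag{4}$$

The list $\mathcal L(B)$ consists of all vectors $\vartheta^{(k)}+v$ obtained as follows. Choose $k$ and a partition of $B$ into at most $20L^2$ intervals. Take $v$ constant on each interval, such that $\vartheta^{(k)}+v$ has a value in $\mathcal G$ at the first phase of each interval.

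### 2.4 Anomaly detection and selection

For each $\tilde T$ we form two kinds of fit.

(a) Choose an element of $\mathcal L(B)$ for each basic block. This defines a seasonal component $\tilde S$. Apply CAPA to $Z-\tilde S$.

(b) For every block compute
$$c(B)=\min_{\tilde\vartheta\in\mathcal L(B)}\sum_{j=1}^{m_B}\operatorname{CAPA}(Z_j-\tilde\vartheta).$$
By dynamic programming, find a partition of $\{1,\dots,P\}$ into blocks that minimises $\sum_Bc(B)$. Concatenating the chosen patterns and collecting the anomalies of all rows gives a fit with this cost.

The output is the cheapest of all these fits and the least squares fit without anomalies.

## 3 Theory

The first result shows that exact minimisation is intractable for every trend degree, including $Q=0$.

**Theorem 1.** *Fix $Q$ and $\kappa$.*

*(a) For every fixed $c>0$, it is NP-hard to compute an $n^{-c}$-optimal fit, even when $\lambda=4$ and all $y_i\in\{0,\pm9,\pm10,\pm11\}$.*

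*(b) It is NP-hard to compute $\operatorname{OPT}(\lambda)$, even when $n=2P$.*

*Proof.* See Appendices B.6 and B.7. ∎

Part (a) shows that the difficulty does not come from large or finely specified observations. Part (b), whose proof does use large integers, shows that two cycles suffice. The second result shows that any constant slack in the penalty restores polynomial time.

**Theorem 2.** *Fix $Q$ and $\kappa$. For every input and every $\delta\in(0,1]$, the algorithm of Section 2 returns a $\delta$-optimal fit. Its running time is at most $(2n/\delta)^{C/\delta^3}$ times a polynomial in the bit length of the input, where $C$ depends only on $Q$.*

*Proof.* See Appendix B.5. ∎

The exponent does not depend on the period, the number of cycles, or the number and size of the anomalies. The decomposition need not be identifiable. By Theorem 1(a), no such algorithm is polynomial in both $n$ and $1/\delta$ unless $\mathsf P=\mathsf{NP}$.

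A $\delta$-optimal fit also obeys the usual risk bound for penalised least squares. The argument is standard, and we include it to show that Definition 1 is statistically adequate.

**Proposition 1.** *Suppose that (1) holds with $n\ge3$, independent $\mathcal N(0,\sigma_0^2)$ noise, and $K$ collective or point anomalies of arbitrary positions, lengths and magnitudes. Let $\lambda\ge30\sigma_0^2\log n$ and $\delta\le1$. With probability at least $1-1/n$, every $\delta$-optimal fit satisfies*
$$\|(\hat A+\hat T+\hat S)-(A+T+S)\|^2\le8\sigma_0^2(P+Q)+5\lambda(K+1).$$

*Proof.* See Appendix B.8. ∎

## 4 Discussion

The joint problem behind STAD is NP-hard, but it can be solved in polynomial time up to any constant relative change in the penalty. The hardness concerns worst-case data and does not conflict with the consistency of STAD.

The algorithm is a theoretical one. Its exponent is far too large for practical use, and we report no simulations. We have not determined whether a running time $f(\delta)\,n^{O(1)}$ is possible, or whether Theorem 2 extends to a degree $Q$ that grows with $n$.

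## A Pseudocode

```
Input: Y, P, λ, δ
Rescale so that 1 ≤ λ < 4, and build the grid G
Record the least squares fit without anomalies
for each trend T~ with coefficients in G:
    Z ← Y − T~
    for each block B:
        for each reference row k: compute the pilot by (3) and (4)
        build the list L(B)
    record the fits (a) and (b) of Section 2.4
return the recorded fit of least cost, on the original scale
```

## B Proofs

Sections B.2–B.4 show that an optimal fit at penalty $(1+\delta)\lambda$ can be turned, at small cost, into a fit that the algorithm considers. Section B.5 deduces Theorem 2. The remaining sections prove Theorem 1 and Proposition 1.

### B.1 Additional notation

Let $\mathcal W$ be the linear space of all sums $T+S$. A *link* is a pair $(i,i+1)$ with $1\le i<n$. It is a *break* of $\mathcal A$ if $i\in\{b,e\}$ for some $(b,e]\in\mathcal A$. The two points of any other link either lie in the same anomaly or are both non-anomalous.

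In Sections B.2–B.5, put $\lambda'=(1+\delta)\lambda<8$ and fix a fit attaining $\operatorname{OPT}(\lambda')$. Let $\mathcal A$ be its configuration, $F$ its fitted vector and $R=Y-F$ its residual. Let $K=|\mathcal A|$. If $K=0$, the least squares fit is $\delta$-optimal, so we assume $K\ge1$.

For an interval $H$, let $N(H)$ count the breaks with both points in $H$. For a block $B$, let $N_j$ be this count for row $j$, and put $N_B=\sum_jN_j$.

### B.2 The residual and the blocks

**Lemma 1.** *We have $R\perp\mathcal W$ and $\|R\|^2\le8n$. For every interval $H$ and every $g\in\mathbb R^H$,*
$$\langle R_H,g\rangle^2\le8\,(J(g)+N(H)+2)\,\|g\|^2 .$$

*Proof.* Orthogonality follows from optimality in $T+S$. The norm bound follows by comparison with the fit in which every observation is a point anomaly.

Now remove $H$ from every anomaly, which raises $w$ by at most one. Cut $H$ at its breaks and at the jumps of $g$, and declare each piece an anomaly. In total $w$ rises by at most $J(g)+N(H)+2$. The new configuration allows us to add any multiple of $g$ to $F$ on $H$. For $g\ne0$, the best multiple lowers the residual sum of squares by $\langle R_H,g\rangle^2/\|g\|^2$. Optimality gives the claim. ∎

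We say that there are *few* anomalies if $2K\le Lm$, and *many* otherwise.

**Lemma 2.** *There are a partition $\mathcal P$ of the phases into blocks, each with $N_B\le Lm$, and a configuration $\mathcal A'$ obtained by cutting anomalies of $\mathcal A$ at row boundaries, such that:*

*(i) with few anomalies, $\mathcal P$ consists of the basic blocks and $\mathcal A'=\mathcal A$;*

*(ii) with many anomalies, each anomaly of $\mathcal A'$ lies in a single row, and $w(\mathcal A')\le w(\mathcal A)+12K/L$.*

*Proof.* There are at most $2K$ breaks, which gives (i).

For (ii), scan each basic block from the left, always taking the longest block with $N_B\le Lm$. If $B$ is not the last block of its basic block, more than $Lm$ breaks have their left point at a phase in $B$. Hence
$$|\mathcal P|\le2+\frac{2K}{Lm}\le\frac{6K}{Lm}.$$
Each block has at most $2m$ rows, so there are at most $12K/L$ rows. Cut at every row boundary. Each cut raises $w$ by at most one. ∎

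In each $B\in\mathcal P$, fix a reference row $k$ that minimises $N_k$. Then
$$N_k\le L,\qquad\sum_j(N_j+N_k)\le2N_B. \tag{5}$$

### B.3 Short descriptions of the parameters

The optimal parameters may be very large and need not be unique. The next lemma shows that they can be chosen near the grid.

**Lemma 3.** *There is a decomposition $F=T+S+A$ with $A\in\mathcal V(\mathcal A')$ in which every $\beta_q$ and every $\vartheta_p$ is the value at $F$ of a short functional.*

*Proof.* Build a directed multigraph on $\{0,1,\dots,P\}$, with a linear functional $\phi_\gamma$ attached to each edge $\gamma$:

- each non-anomalous index $i$ gives an edge $0\to p(i)$ with $\phi_\gamma(X)=x_i$;
- each link $(i,i+1)$ that is not a break of $\mathcal A'$, and lies inside a row or inside an anomaly of $\mathcal A'$, gives an edge $p(i)\to p(i+1)$ with $\phi_\gamma(X)=x_{i+1}-x_i$.

Then $X\in\mathcal V(\mathcal A')$ if and only if $\phi_\gamma(X)=0$ for all $\gamma$. For a seasonal vector $S$ and an edge $\gamma:p\to p'$, we have $\phi_\gamma(S)=\vartheta_{p'}-\vartheta_p$, where $\vartheta_0=0$.

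By (5), the link edges of the reference row split each block into at most $L+1$ paths, which we call strands. Extend the strands to a maximal spanning forest. Root the tree containing $0$ at $0$, and the other trees arbitrarily. Let $\ell_p$ be the signed sum of the $\phi_\gamma$ along the path from the root to $p$.

This path meets at most two blocks. With few anomalies there are at most two blocks, and with many anomalies every edge either stays in a block or touches $0$. The path therefore meets at most $2L+2$ strands, each in a single subpath, along which the sum telescopes to two terms. Every other edge of the path enters a new strand. Hence $\ell_p$ has integer coefficients with $\ell^1$-norm at most $8L+8\le16L$.

For an edge $\gamma:p\to p'$, put $\psi_\gamma=\phi_\gamma-\ell_{p'}+\ell_p$. Its coefficients are integers with $\ell^1$-norm at most $34L$. It vanishes on $\mathcal V(\mathcal A')$ and on all seasonal vectors. The linear system
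$$\psi_\gamma(T)=\psi_\gamma(F)\quad\text{for all }\gamma \tag{6}$$
in $\beta_0,\dots,\beta_Q$ is thus solved by the trend of the optimal fit. Given any solution $T$, put $\vartheta_p=\ell_p(F-T)$. Then $\phi_\gamma(F-T-S)=\psi_\gamma(F-T)=0$ for all $\gamma$, so $F-T-S\in\mathcal V(\mathcal A')$.

The matrix of (6) has integer entries bounded by $34Ln^Q$. Take a largest non-singular square submatrix, and set the other unknowns to zero. Let $D$ be the absolute value of its determinant, with $D=1$ if the rank is zero. Put $M_0=(34L(Q+1)n^Q)^{Q+1}$.

By Cramer's rule, $D\le M_0$, and each $D\beta_q$ is an integer combination of entries of $F$ with $\ell^1$-norm at most $M_0$. Together these combinations involve at most $34L(Q+1)$ entries. Finally,
$$D\vartheta_p=D\ell_p(F)-\sum_qD\beta_q\,\ell_p\big((i^q)_i\big).$$
This involves at most $16L$ further entries and has $\ell^1$-norm at most $16LM_0(1+(Q+1)n^Q)\le M$. ∎

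From now on, $T$, $S$ and $A$ denote this decomposition. For short $\phi$, Lemma 1 gives $|\phi(F)-\phi(Y)|\le M\|R\|\le3Mn$. Since $Mn\ge112$, it follows that
$$\text{every real number within }111\text{ of some }\beta_q\text{ or }\vartheta_p\text{ is within }h\text{ of }\mathcal G. \tag{7}$$
In particular, the algorithm considers a trend $\tilde T$ for which $E=T-\tilde T$ satisfies
$$\|E\|_\infty\le(Q+1)n^Qh=\frac1{Ln}. \tag{8}$$
Fix this trend, so that $Z=S+A+R+E$.

### B.4 Seasonality

Fix $B\in\mathcal P$ and its reference row $k$. Write
$$g_j-(A_j-A_k)=c_j+f_j,$$
where $c_j$ is constant and $f_j$ has mean zero.

**Lemma 4.** *We have $\sum_jJ(f_j)\le6N_B$ and $\sum_j\|f_j\|^2\le4032N_B$.*

*Proof.* Fix $j$, and put $N=N_j+N_k$ and $\hat J=J(g_j)$. Inside a row, $\mathcal A'$ and $\mathcal A$ have the same breaks. Thus $J(A_j-A_k)\le N$ and $J(f_j)\le\hat J+N$.

We have $Z_j-Z_k=A_j-A_k+\xi$, where $\xi=R_j-R_k+E_j-E_k$. Comparing $g_j$ with $A_j-A_k+c_j$ in (3), and using $\langle c_j,f_j\rangle=0$, we get
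$$\|f_j\|^2+720\hat J\le2\langle\xi,f_j\rangle+720N.$$
If $\hat J+N=0$, then $f_j=0$. Otherwise $J(f_j)+N+2\le3\hat J+4N$. Lemma 1, applied to rows $j$ and $k$, and (8) then give
$$2\langle\xi,f_j\rangle\le12\sqrt{3\hat J+4N}\,\|f_j\|\le\tfrac12\|f_j\|^2+216\hat J+288N.$$
In both cases $\frac12\|f_j\|^2+504\hat J\le1008N$. Hence $J(f_j)\le3N$ and $\|f_j\|^2\le2016N$. Sum over $j$ and use (5). ∎

**Lemma 5.** *Some $\tilde\vartheta\in\mathcal L(B)$ satisfies $\tilde\vartheta-\vartheta_B=\zeta+\zeta'$, where $\vartheta_B=(\vartheta_p)_{p\in B}$ and*
$$m_B\|\zeta\|^2\le\frac{12096N_B}L,\qquad\|\zeta'\|_\infty\le\frac2{Ln}.$$

*Proof.* Let a bar denote the average over the rows of $B$. Since $R\perp\mathcal W$, we have $\bar R=0$. So (4) gives
$$\vartheta^{(k)}=\vartheta_B+A_k-\bar c-\bar f+\bar E .$$
Draw $L$ rows independently and uniformly, and let $f^*$ be the average of their vectors $f_j$. By Lemma 4 and $N_B\le Lm_B$,
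$$\mathbb E\,m_B\|f^*-\bar f\|^2\le\frac{4032N_B}{L},\qquad\mathbb E\,J(f^*)\le\frac{6LN_B}{m_B}\le6L^2 .$$
By Markov's inequality, there is a draw for which neither quantity exceeds three times its bound.

For this draw put $\zeta=f^*-\bar f$ and $v=-A_k+\bar c+f^*$. Then $v$ has at most $L+18L^2+1\le20L^2$ constant pieces, and
$$\vartheta^{(k)}+v-\vartheta_B=\zeta+\bar E.$$
Each coordinate of the right-hand side has absolute value at most $\sqrt{12096}+1<111$. By (7), changing each level of $v$ by at most $h$ puts $\vartheta^{(k)}+v$ in $\mathcal L(B)$. Let $\zeta'$ be this change plus $\bar E$. Its bound follows from (8) and $h\le1/(Ln)$. ∎

### B.5 Proof of Theorem 2

Concatenate the patterns of Lemma 5 over $B\in\mathcal P$ to obtain $\tilde S$, and put $\Delta=T+S-\tilde T-\tilde S\in\mathcal W$. Since $\sum_BN_B\le2K$,
$$\|\Delta\|\le\sqrt{24192K/L}+3/L,\qquad\text{so}\qquad\|\Delta\|^2\le48402K/L .$$
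We have $R\perp\Delta$, $1\le\lambda<4$ and $w(\mathcal A)\ge3K/4$. By Lemma 2, the fit $(\tilde T,\tilde S,A,\mathcal A')$ therefore has cost
$$
\begin{aligned}
\|R\|^2+\|\Delta\|^2+\lambda w(\mathcal A')
&\le\|R\|^2+\lambda w(\mathcal A)+48450K/L\\
&\le\|R\|^2+\lambda w(\mathcal A)+\delta K/2\\
&\le\operatorname{OPT}(\lambda').
\end{aligned}
$$
With few anomalies, part (a) of Section 2.4 applies CAPA to $Y-\tilde T-\tilde S$ and does at least as well. With many anomalies, the cost of this fit is a sum over the rows of $\mathcal P$. It is then at least $\sum_{B\in\mathcal P}c(B)$, so part (b) does at least as well. The output is therefore $\delta$-optimal.

For the running time, counting short functionals gives $|\mathcal G|\le(nL)^{O(L)}$, with constants depending only on $Q$. Hence each list has at most $(nL)^{O(L^3)}$ elements. There are $|\mathcal G|^{Q+1}$ trends, at most $n^2$ blocks and at most two basic blocks. Each segmentation takes polynomially many operations on rationals whose length is polynomial in $L$ and the input length. As $L=O(1/\delta)$, the bound follows. ∎

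### B.6 Proof of Theorem 1(a)

We reduce from computing the maximum cut of a simple graph, which is NP-hard (Garey et al., 1976). The series will have many segmentations that tie when $T+S=0$. Fitting the seasonality breaks these ties according to the size of a cut.

#### B.6.1 Construction

Let the vertices be $1,\dots,\nu$, with $\nu\ge2$, and write edges as $uv$ with $u<v$. Take $n=mP$, where $m$ and $P\ge5\nu+1$ are chosen later.

The *slot* of vertex $v$ is the set of phases $\{5v-3,\dots,5v\}$. Let $z_v\in\mathbb R^P$ equal $(1,1,-1,-1)$ on this slot and zero elsewhere. The first $m_0=2+\sum_{uv}(v-u)$ cycles form the *window*, in which we place *plateaus* as follows.

- In cycles 1 and 2, every slot is a plateau.
- Each edge $uv$ receives $v-u$ cycles of its own. Each of them has one plateau, on the phases $\{5u-1,\dots,5v-2\}$, of length $5(v-u)$.

Give the plateaus the heights $10$ and $-10$ alternately in time order, and set all other observations to zero. Then add $\sum_vz_v$ to cycle 1 and subtract it from cycle 2. This defines $Y$. The window consists of some number $N$ of plateaus and $N+1$ non-empty *gaps*.

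Call a configuration *canonical* if each edge plateau is one anomaly, each slot plateau is either one anomaly or is split into two of length two, and there are no other anomalies. With $\lambda=4$, $T+S=0$ and least squares levels, an edge plateau costs $4$, and a slot plateau costs $8$ in either form. We call these the nominal costs. Their total is
$$\Gamma=16\nu+4(m_0-2),$$
so $\operatorname{OPT}(4)\le\Gamma$.

Below, "$m$ large" means that $m$ exceeds a suitable polynomial in $\nu$. Constants in $O(\cdot)$ are also bounded by polynomials in $\nu$. These polynomials depend only on $Q$, and in particular not on $P$.

#### B.6.2 Optimal configurations are canonical

**Lemma 6.** *Restrict the series to the window, and let $T+S$ equal a constant $a$. Then every fit costs at least $\Gamma$, and at least $\Gamma+1$ if its configuration is not canonical.*

*Proof.* Suppose first that no anomaly crosses a boundary between a plateau and a gap.

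Consider a plateau on which $|y_i-a|\ge4$ throughout. A non-anomalous point in it costs at least $16$. If all its points are anomalous, the non-canonical possibilities are:

- an edge plateau in two or more pieces, costing at least $6$;
- a slot in pieces of lengths one and three, costing at least $3+4+8/3$;
- a slot in three or four pieces, costing at least $10$.

So the plateau costs at least its nominal cost, and at least one more unless it is treated canonically. If $|a|\le5$, this applies to every plateau. An anomaly in a gap costs at least $3$, and the claim follows.

If $|a|>5$, it applies to the plateaus whose sign is opposite to that of $a$. There are at most $(N+1)/2$ others. Each falls short of its nominal cost by at most $5$, since a slot either contains an anomaly or has residual sum of squares at least $4$. Each gap costs at least $3$. The total is at least
$$\Gamma+3(N+1)-\tfrac52(N+1)\ge\Gamma+1.$$

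Finally, suppose an anomaly contains a link between a plateau and a gap. The two residuals differ by at least $9$, so their squares sum to more than $40$. Making both points into point anomalies removes these residuals and adds at most $12$ to the penalty. Repeating this leads to the first case, so the original cost exceeded $\Gamma+1$. ∎

**Lemma 7.** *Let $f$ be a polynomial of degree at most $Q$, and let $I\subseteq\{1,\dots,m\}$ consist of $\ell\ge Q+1$ consecutive integers. For $x\in[1,m+1]$,*
$$|f(x)|+m^2|f''(x)|\le C_Q\,(m/\ell)^Q\Big(\frac1\ell\sum_{j\in I}f(j)^2\Big)^{1/2}.$$

*Proof.* Write $I=\{j_0+1,\dots,j_0+\ell\}$ and expand $f$ in powers of $(x-j_0)/\ell$. The normalised Gram matrices of the monomials on $\{1/\ell,\dots,1\}$ are positive definite and converge to the Hilbert matrix. Their smallest eigenvalues are therefore bounded away from zero. So the coefficients are at most a constant times the root mean square on the right. Now bound each term and its second derivative. ∎

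**Lemma 8.** *For $m$ large, every optimal configuration is canonical.*

*Proof.* Take an optimal fit and put $U=T+S$. It has at most $\Gamma/3$ anomalies, and so at most $2\Gamma/3$ breaks. For $m$ large, there are therefore $\ell\ge m/(4\Gamma)\ge Q+1$ consecutive cycles outside the window on which $A$ equals a constant $-a$. On these cycles $Y=0$, so $\sum(u_i-a)^2\le\Gamma$ there.

At each fixed phase, $u_i-a$ is a polynomial of degree at most $Q$ in the cycle number. Apply Lemma 7 and sum over the phases to get
$$\sum_{i\text{ in the window}}(u_i-a)^2=O(1/m).$$

Restrict the fit to the window and replace $U$ by $a$. This raises the cost by at most $O(m^{-1/2})<1$. It also saves at least $3$ for each anomaly that misses the window. By Lemma 6, there is no such anomaly, and the restricted configuration is canonical. The last point of the window is then non-anomalous, so no anomaly was shortened by the restriction. ∎

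#### B.6.3 The cost of a canonical configuration

For a canonical $\mathcal A$, define $x\in\{-1,0,1\}^\nu$ by
$$x_v=\mathbb 1\{\text{slot }v\text{ is unsplit in cycle 1}\}-\mathbb 1\{\text{slot }v\text{ is unsplit in cycle 2}\}.$$
Every vector in $\{-1,0,1\}^\nu$ arises in this way.

**Lemma 9.** *For $m$ large, the least cost of a fit with canonical configuration $\mathcal A$ is*
$$\Gamma-4\|x\|^2\Big(\frac1m+\frac1{m^2}\Big)-\frac4{5m^2}\sum_{uv}(x_u-x_v)^2+O(m^{-3}).$$

*Proof.* Let $\Pi_{\mathcal V}$, $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\mathcal V(\mathcal A)$, onto $\mathcal W$ and onto the seasonal vectors. Put $\Pi_1=\Pi-\Pi_0$. Lemma 7 with $\ell=m$, applied at each phase, gives
$$\|\Pi_{\mathcal V}U\|^2\le\sum_{i\text{ in the window}}u_i^2=O(1/m)\,\|U\|^2\qquad(U\in\mathcal W). \tag{9}$$

The vector $\rho=Y-\Pi_{\mathcal V}Y$ equals $z_v$ on each unsplit slot of cycle 1, equals $-z_v$ on each unsplit slot of cycle 2, and vanishes elsewhere. Also $\|\rho\|^2+4w(\mathcal A)=\Gamma$.

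Put $G=\Pi\,\Pi_{\mathcal V}\Pi$, which has norm $O(1/m)$ by (9). Minimising first over $A$, the least cost is
$$\Gamma-\max_{U\in\mathcal W}\big\{2\langle\rho,U\rangle-\|U\|^2+\|\Pi_{\mathcal V}U\|^2\big\}=\Gamma-\langle\Pi\rho,(I-G)^{-1}\Pi\rho\rangle .$$
Expanding the inverse, this equals
$$\Gamma-\|\Pi\rho\|^2-\|\Pi_{\mathcal V}\Pi\rho\|^2+O(m^{-2})\|\Pi\rho\|^2. \tag{10}$$

*The seasonal part.* The vector $\Pi_0\rho$ is periodic with pattern $m^{-1}\sum_vx_vz_v$. Hence $\|\Pi_0\rho\|^2=4\|x\|^2/m$.

Now project it onto $\mathcal V(\mathcal A)$. An unsplit slot contributes nothing to the squared norm, and a split slot contributes $4x_v^2/m^2$. If $x_v\ne0$, exactly one copy of slot $v$ is split. On each of the $v-u$ plateaus of the edge $uv$, the entries sum to $2(x_v-x_u)/m$ and the length is $5(v-u)$. Thus
$$\|\Pi_{\mathcal V}\Pi_0\rho\|^2=\frac{4\|x\|^2}{m^2}+\frac4{5m^2}\sum_{uv}(x_u-x_v)^2 .$$

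*The trend part.* Let $U=T+S$ be a unit vector in the range of $\Pi_1$, and let $t$ be its trend polynomial. Apply Lemma 7 to $j\mapsto t(1+(j-1)P)+\vartheta_1$. This gives $|t''|\le C_Qm^{-5/2}P^{-2}$ on $[1,n]$.

Fix a phase $p<P$. The increments $u_{i+1}-u_i$ with $p(i)=p$ sum to zero, because $U$ is orthogonal to all seasonal vectors. Any two of them differ by at most $n\max|t''|$. So each is $O(m^{-3/2})$.

Since each $z_v$ sums to zero, $\langle\rho,U\rangle=O(m^{-3/2})$. Hence $\|\Pi_1\rho\|=O(m^{-3/2})$, and (9) gives $\|\Pi_{\mathcal V}\Pi_1\rho\|=O(m^{-2})$. Replacing $\Pi$ by $\Pi_0$ in (10) therefore changes it by $O(m^{-3})$. The last term of (10) is also $O(m^{-3})$. ∎

#### B.6.4 Conclusion

The terms subtracted in Lemma 9 are convex in $x$, so their sum is maximised on $\{-1,1\}^\nu$. By Lemmas 8 and 9,
$$\operatorname{OPT}(4)=\Gamma-4\nu\Big(\frac1m+\frac1{m^2}\Big)-\frac{16}{5m^2}\operatorname{maxcut}+O(m^{-3}).$$
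Choose $m$, polynomial in $\nu$, so that the error is at most $1/(2m^2)$. Then choose $P$, also polynomial in $\nu$, so that $n^{-c}\,\Gamma\le1/(2m^2)$.

An $n^{-c}$-optimal fit has cost between $\operatorname{OPT}(4)$ and $\operatorname{OPT}(4)+n^{-c}\,\Gamma$. Its cost is thus within $m^{-2}$ of the main term above. Since $16/5>2$, this determines the maximum cut. ∎

### B.7 Proof of Theorem 1(b)

We reduce from Partition, which is NP-complete (Karp, 1972). Given positive integers $c_1,\dots,c_k$ with sum $2c_0$, it asks whether some subset has sum $c_0$.

Put $\lambda=1$, $\ell=2k+3$, $P=(k+3)\ell+Q$ and $\Lambda=5k(Q+1)P^{Q+1}$. Define jumps
$$d_{j\ell}=c_j\quad(1\le j\le k),\qquad d_{(k+1)\ell}=d_{(k+2)\ell}=-c_0,$$
and $d_p=0$ otherwise. Let $y_i=\Lambda\sum_{p<i}d_p$ for $i\le P$, and let the second cycle be zero. We show that $\operatorname{OPT}(1)\le k$ if and only if a partition exists.

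Suppose a partition exists. The first cycle is then a sum of two staircases, each rising by the numbers in one part and then dropping to zero. Use the second staircase as the seasonal pattern. What remains is the first staircase in cycle 1 and minus the second in cycle 2. This is fitted exactly by $k$ anomalies.

Conversely, take a fit of cost at most $k$, with residual $R$. It has at most $k$ collective anomalies and at most $2k$ anomalies in all. For $1\le p<P$, put
$$\psi_p(X)=x_{p+1}-x_p-x_{P+p+1}+x_{P+p}.$$
Then $\psi_p(Y)=\Lambda d_p$, $\psi_p(S)=0$ and $|\psi_p(R)|\le2\sqrt k$.

Form a graph on $\mathbb Z/P\mathbb Z$ with an edge $\{b,e\}$ for each anomaly $(b,e]$. At least $Q+1$ values $1\le p<P$ have $d_p=0$ and lie on no edge. At these values $|\psi_p(T)|\le2\sqrt k$. Since $\psi_p(T)$ is a polynomial in $p$ of degree at most $Q$, Lagrange interpolation gives
$$|\psi_p(T)|\le2\sqrt k\,(Q+1)P^Q\qquad(1\le p<P).$$

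The $k+3$ vertices $0,\ell,\dots,(k+2)\ell$ are at cyclic distance more than $2k$ from each other. The point anomalies alone therefore connect no two of them. After the collective anomalies are added, they still lie in at least three components. At most one anomaly has $b<P<e$. So one of these components, $\Omega$, contains neither $0$ nor the edge of such an anomaly.

Every anomaly whose edge lies in $\Omega$ has both ends strictly inside the same cycle. Hence $\sum_{p\in\Omega}\psi_p(A)=0$, and
$$\Lambda\Big|\sum_{p\in\Omega}d_p\Big|\le2\sqrt k\,P\big((Q+1)P^Q+1\big)<\Lambda .$$
The jumps in $\Omega$ thus sum to zero. As $\Omega$ contains some but not all of the $k+2$ jumps, it contains exactly one negative jump. Its positive jumps then sum to $c_0$. ∎

### B.8 Proof of Proposition 1

Let $\Delta$ be the fitted mean minus the true mean, and let $\mathcal A$ and $\hat{\mathcal A}$ be the true and fitted configurations. Let $\Pi$ project onto $\mathcal W+\mathcal V(\mathcal A)+\mathcal V(\hat{\mathcal A})$. Comparing with the true parameters in Definition 1 gives
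$$\|\Delta\|^2+\tfrac34\lambda|\hat{\mathcal A}|\le2\langle\varepsilon,\Delta\rangle+2\lambda K\le\tfrac12\|\Delta\|^2+2\|\Pi\varepsilon\|^2+2\lambda K.$$

There are at most $n^{2k}$ configurations $\hat{\mathcal A}$ with $k$ anomalies, and for each of them $\Pi$ has rank at most $P+Q+K+k$. Lemma 1 of Laurent and Massart (2000) implies $\mathbb P(\chi_d^2>2d+3t)\le e^{-t}$. Take $t=(3k+2)\log n$ and apply a union bound. With probability at least $1-1/n$, simultaneously for all $\hat{\mathcal A}$,
$$2\|\Pi\varepsilon\|^2\le4\sigma_0^2(P+Q)+\frac{\lambda}{30}\big(4K+22|\hat{\mathcal A}|+12\big).$$
Since $22/30<3/4$, the terms in $|\hat{\mathcal A}|$ can be dropped, and the bound follows. ∎
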